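# Exact Minimax Risk and Critical Signal Strength for Error Variance Estimation in Sparse Regression

Claude

*Autonomous unpublished manuscript*

**Abstract:** In a linear model with $n$ observations, $p$ covariates and $s$ nonzero coefficients, lasso-type estimators of the error variance approach the oracle estimator at the rate $s\log p/n$. We sharpen this bound in two ways. First, for standard Gaussian designs and $s\ll\sqrt p$, the minimax distance to the oracle is $(\kappa+o(1))\sigma^2s\log(p/s^2)/n$. The upper bound holds for every design with a sufficiently small restricted isometry constant. The constant $\kappa$ solves a one-dimensional extremal problem and decreases from $1$ to $2/\pi$ as $\log s/\log p$ increases from $0$ to $1/2$. Second, we find the exact minimum signal strength at which this risk drops to a smaller order. It lies strictly below the threshold for variable selection. Above it, our estimator gains a polynomial factor, also for Gaussian designs with any well-conditioned covariance.

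**Keywords:** high-dimensional linear model; variance estimation; exact minimax constant; minimum signal strength; phase transition

**MSC:** 62C20; 62J05; 62J07

## 1. Introduction

We study the model $y=X\beta+\boldsymbol\varepsilon$, where $X\in\mathbb R^{n\times p}$, $p\ge n$ and $\boldsymbol\varepsilon\sim N(0,\sigma^2I_n)$. The vector $\beta$ has at most $s$ nonzero entries and $\sigma$ is unknown. The benchmark for estimating $\sigma^2$ is the oracle estimator $\sigma^2_{\rm or}=\|\boldsymbol\varepsilon\|^2/n$.

Wang, Kong and Wang [1, Theorems 3 and 4] bound the distance between their natural adaptive lasso and $\sigma^2_{\rm or}$, and deduce a mean squared error bound. Their distance bound is at least of order $s\log p/n$. It keeps this order in their Corollary 2, where all nonzero coefficients are much larger than $\sqrt{s\log p/n}$.

We determine how small such a bound can be, including its constant, and how it depends on the signal strength. In the two examples below, the design is standard Gaussian and the nonzero coefficients satisfy $|\beta_j|\ge\sigma\sqrt{2r\log p/n}$.

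**Example 1** (A sharp transition). Let $s=p^{0.4}$ and $n=p^{0.7}$. By Theorem 2 there is a number $r^*\in[0.127,0.2]$ with the following property. For $0\le r<r^*$, the minimax distance to the oracle is $(r^*+o(1))\sigma^2s\log p/n$. For $r>r^*$, it is smaller by a power of $p$. Variable selection requires $r\ge0.6$.

**Example 2** (Efficiency without selection). Let $n=p^{0.96}$ and $s=p^{0.52}$, so that $s\log p/n\gg n^{-1/2}$. By Corollary 2, our estimator is within $o(n^{-1/2})$ of the oracle as soon as $r>0.16$. Variable selection requires $r\ge0.48$.

### 1.1. Literature Review

The scaled lasso [2] has error $O(s\log p/n)$ under a compatibility condition. The natural lasso [3] has a slower rate without such a condition. Refitted cross-validation [4] is efficient when a screening step retains the whole support.

The closest minimax results give orders of magnitude. Collier, Comminges and Tsybakov [5] found the term $s\log(1+p/s^2)$ for the quadratic functional of a sparse normal mean. Their centered thresholding statistic is the model for our explicit bound (4). In regression, Verzelen and Gassiat [6] proved the corresponding lower bound for the explained variance. Carpentier et al. [7] attained this order for $\|\beta\|^2$ when the design has independent entries. These papers give neither a sharp constant nor the dependence of the risk on the smallest coefficient.

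Sharp signal thresholds are known for other tasks. With $s=p^\gamma$, the detection boundary is $r=1/2-\gamma$ for $1/4\le\gamma<1/2$ [8,9]. The selection boundary is $r=1-\gamma$ [10], and estimation of $\beta$ improves at that level too [11]. To our knowledge, the threshold for the error variance and its exact minimax constant have not been determined before.

Several of our tools come from earlier work:

- score vectors, as in the debiased lasso [12], and restricted biorthogonality [13];
- splitting a Gaussian response by adding and subtracting noise [14];
- the second-order Stein formula [15];
- kernels whose Gaussian averages approximate an indicator, used for null proportions in [16];
- duality and complex analysis in lower bounds for separable functionals, developed up to constant factors by Polyanskiy and Wu [17].

### 1.2. Notation and Outline

Put $L=\log p$, $\ell=\log(p/s^2)$ and $s=p^{\gamma+o(1)}$. The symbol $\|\cdot\|$ denotes the Euclidean or operator norm. For a matrix $U$, $U_j$ is a column and $U_J$ a set of columns. Constants $C$ may change from line to line and do not depend on $(n,p,s,\beta,\sigma)$.

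Let $W\sim N(0,1)$ have density $\phi$. We write
$$Pf(x)=Ef(x+W),\qquad \|f\|_\phi^2=\int f^2\phi,\qquad \|f\|_w^2=\int f^2w,\qquad w(x)=(1+|x|)^{-6},$$
and abbreviate $F=Pf$, $F_1=Pf_1$, and so on. The spaces $C_0$ and $C_c$ consist of the continuous functions that vanish at infinity and that have compact support, respectively.

Section 2 defines the estimator and Section 3 states the results. Section 4 discusses computation and Section 5 concludes. The conditions and proofs are in Section 6.

## 2. The Cross-Residual Estimator

We first standardize the design. Choose scales $\omega_j>0$ and put $U_j=\omega_jX_j/\sqrt n$ and $\theta_j=\sqrt n\beta_j/\omega_j$, so that $X\beta=U\theta$. We assume that there are unit vectors $V_1,\dots,V_p$ with $V_j^TU_j=1$ and
$$\|U_J\|\le K,\qquad\|V_J\|\le K,\qquad\|V_J^TU_J-I\|\le\delta\qquad\text{for all }|J|\le3s.\tag{1}$$
Here $K$ is fixed and $\delta\to0$. Let $\delta_0$ be the larger of $\delta$ and $\max_{|J|\le3s}\|U_J^TU_J-I\|$. This number is bounded but need not be small. If $V=U$, then (1) is the restricted isometry property and $\delta_0=\delta$.

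**Remark 1.** Let the rows of $X$ be independent $N(0,\Sigma)$, where $\Sigma$ and $\Omega=\Sigma^{-1}$ have bounded norms. Take $V_j=X\Omega_j/\|X\Omega_j\|$ and $\omega_j=\sqrt n/(V_j^TX_j)$. With probability $1-p^{-4s}$, the sample covariance of the rows of $[X_J,X\Omega_J]$ is within $C\sqrt{sL/n}$ of its mean. By a union bound, with probability tending to one, (1) holds with $\delta=C\sqrt{sL/n}$, and $\omega_j^2/\Omega_{jj}\to1$ uniformly in $j$. For $\Sigma=I$ we always use this choice, which gives $V=U$ and $\theta_j=\|X_j\|\beta_j$.

The estimator uses a thresholding function derived from an extremal problem. Let $h>0$, $c\in(0,\infty]$ and $g\ge0$. Call $(f,a,t)$ *admissible* if $f\in C_0$, $a,t>0$ and
$$F(0)=0,\quad\|F\|_\infty=1,\quad\|f\|_\phi<e^{-th},\quad\|f\|_\infty<e^{tc},\quad\sup_{|x|\ge a}|F(x)|<e^{-tg}.$$
Define
$$A(h,c,g)=\inf\{a^2/t:(f,a,t)\text{ admissible}\},\qquad\kappa(q)=\tfrac14A(1,q,0).\tag{2}$$
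The function $A$ is homogeneous of degree one. The exponents $h$, $c$ and $g$ will control the noise from zero coefficients, the noise from nonzero coefficients and the bias, respectively.

**Lemma 1.** *Let $c<\infty$ and $\alpha_1>A(h,c,g)$. There are $\epsilon\in(0,c)$ and $C$ such that, for all large $T$, some smooth function $\psi$ has the following properties, where $\chi(z)=z-\psi(z)$.*

*(a) $\chi(z)=0$ for $|z|\ge C\sqrt T$, and $\|\chi^{(i)}\|_\infty\le e^{(c-\epsilon)T}$ for $i=0,1,2$.*

*(b) $\|\psi\|_\phi+\|\psi'\|_\phi\le e^{-(h+\epsilon)T}$. Both $P\psi$ and $P\psi'$ vanish at zero to order at least $m$, for an even integer $m\asymp T$.*

*(c) $P\chi(x)=xH(x)$, where $H$ is even and $0\le H\le1$. Moreover, $|(P\chi)'|\le CT$, and $x^2H(x)\le e^{-(g+\epsilon)T}$ for $x^2\ge\alpha_1T$.*

Fix $\alpha>A(h,c,g)$ and a sequence $T$. Choose constants $\alpha_1>A(h,c,g)$ and $\eta>0$ with $(1+\eta)\alpha_1<\alpha$, and take $\psi$ from Lemma 1. Let
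$$\hat\theta(y)\in\arg\min_\vartheta\Big\{\|y-U\vartheta\|+22K\sqrt{\log(2p/s)/n}\,\|\vartheta\|_1\Big\}$$
be the square-root lasso.

*Step 1.* Set $\hat\sigma_0^2=\|y-U\hat\theta(y)\|^2/n$. Round it down by $\log\tau_0^2=\delta(\lfloor\delta^{-1}\log\hat\sigma_0^2\rfloor-1)$, and put $\tau^2=(1+\eta)\tau_0^2$. If $\hat\sigma_0=0$, return zero.

*Step 2.* Draw an independent $\zeta\sim N(0,I_n)$. Form $y'=y+\tau_0\eta^{-1/2}\zeta$ and $y''=y-\tau_0\eta^{1/2}\zeta$. Let $\tilde\theta$ keep the $s$ entries of $\hat\theta(y')$ that are largest in absolute value.

*Step 3.* Compute $Z=\tilde\theta+V^T(y''-U\tilde\theta)$, $\check\theta_j=\tau\psi(Z_j/\tau)$ and
$$Q=(y''-U\tilde\theta)^T(y''-U\check\theta)+\tilde\theta^T(Z-\check\theta)+\tau^2\sum_j\psi'(Z_j/\tau).\tag{3}$$

*Step 4.* Let $\hat\sigma^2$ be the projection of $\hat\sigma_0^2+(Q-\|y''-U\hat\theta(y)\|^2)/n$ onto $[0,2\hat\sigma_0^2]$.

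Since $\check\theta$ enters (3) linearly, its errors on the zero coefficients average out. This is why the support need not be recovered.

## 3. Asymptotic Properties

### 3.1. The Extremal Constant

**Proposition 1.** *For all $h,c>0$ and $g\ge0$,*
$$A(h,c,g)\le(2\sqrt h+\sqrt{2g})^2.\tag{4}$$
*The function $\kappa$ is nonincreasing, convex and continuous on $(0,\infty)$, and*
$$\lim_{q\to0}\kappa(q)=1,\qquad\lim_{q\to\infty}\kappa(q)=\kappa(\infty)=\frac2\pi.$$

### 3.2. Error Bounds

Conditions 1–3 are stated in Section 6. They consist of (1) and mild growth restrictions. Our basic bound depends on $\beta$ only through the energy of its weak coefficients,
$$\mathcal E=\sigma^{-2}\sum_j\theta_j^2\,\mathbf 1\{\theta_j^2<\alpha T\sigma^2\}\le\alpha sT.$$

**Theorem 1.** *Under Conditions 1–3 there are $C,\epsilon>0$ such that, for large $n$, all $\sigma>0$ and all $s$-sparse $\beta$,*
$$\Big\|\operatorname{dist}\Big(\frac{n(\hat\sigma^2-\sigma^2_{\rm or})}{\sigma^2},[0,\mathcal E]\Big)\Big\|_{L^2}\le C\delta_0\sqrt{\mathcal EsL}+C\delta sL+e^{-\epsilon T}\big(\sqrt p\,e^{-hT}+\sqrt s\,e^{cT}+s\,e^{-gT}\big).$$

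To express optimality, define
$$\mathcal R(X,a)=\inf_{\tilde\sigma^2}\ \sup_{\beta,\sigma}\ \frac n{\sigma^2}\big\{E(\tilde\sigma^2-\sigma^2_{\rm or})^2\big\}^{1/2}.$$
The design is held fixed and the infimum is over all estimators. The supremum is over $\sigma>0$ and $s$-sparse $\beta$ whose nonzero coordinates satisfy $|\theta_j|\ge a\sigma$. Taking $a=0$ imposes no condition on the signal.

**Theorem 2.** *Let $0<\gamma\le1/2$ and $\kappa=\kappa(\gamma/(1-2\gamma))$, so that $\kappa=2/\pi$ when $\gamma=1/2$. Suppose that Conditions 1–3 hold with $T=\ell$ and that $a^2/\ell\to\alpha_0\in[0,\infty)$.*

*(i) If $\alpha_0>2\kappa$, then $\mathcal R(X,a)\le se^{-\epsilon\ell}+C\delta sL=o(s\ell)$ for some $\epsilon>0$.*

*(ii) If $V=U$, then $\mathcal R(X,a)\le(\kappa+o(1))s\ell$ for every $\alpha_0$.*

*(iii) If $\alpha_0<2\kappa$, $X$ has independent $N(0,1)$ entries and $sL^2=o(n)$, then*
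$$\frac{\mathcal R(X,a)}{s\log(p/s^2)}\longrightarrow\kappa\quad\text{in probability.}$$

For $\gamma<1/2$ and $a^2=2rL$, the critical strength is therefore $r^*=\kappa(1-2\gamma)$. It is below the selection boundary $1-\gamma$. For $\gamma\ge1/4$, it exceeds the detection boundary by the factor $2\kappa\ge4/\pi$.

Since $E(\sigma^2_{\rm or}/\sigma^2-1)^2=2/n$, the triangle inequality gives a sharp form of Theorem 4 in [1].

**Corollary 1.** *Under the assumptions of Theorem 2(ii), there is an estimator such that, uniformly over $\sigma$ and $s$-sparse $\beta$,*
$$E\Big(\frac{\tilde\sigma^2}{\sigma^2}-1\Big)^2\le\Big[(\kappa+o(1))\frac{s\log(p/s^2)}n+\Big(\frac2n\Big)^{1/2}\Big]^2.$$
*In the setting of Theorem 2(iii) with $s\ell/\sqrt n\to\infty$, no estimator has a smaller constant.*

The next result gives the signal strength needed for a prescribed polynomial accuracy. For $\gamma/2<d<\min(\gamma,1/2)$, put
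$$r(\gamma,d)=\tfrac12A\big(\tfrac12-d,\ d-\tfrac\gamma2,\ \gamma-d\big)\le\big(\sqrt{1-2d}+\sqrt{\gamma-d}\big)^2.\tag{5}$$

**Theorem 3.** *Suppose that Conditions 1 and 2 hold and $a^2=2rL$.*

*(i) If $r>r(\gamma,d)$, then $\mathcal R(X,a)\le p^{d-\epsilon}+C\delta sL$ for some $\epsilon>0$, and $\hat\sigma^2$ attains this bound.*

*(ii) If $r<\min\{r(\gamma,d),1-\gamma\}$, $X$ has independent $N(0,1)$ entries and $sL^2=o(n)$, then $\mathcal R(X,a)\ge p^{d-o_P(1)}$.*

**Corollary 2.** *Let $X$ be as in Remark 1 and $n=p^{\xi+o(1)}$, with $\xi/2\le\gamma<2\xi/3$. Suppose that every nonzero coefficient satisfies $|\beta_j|\ge\sigma\sqrt{2r\Omega_{jj}\log p/n}$, where*
$$\sqrt r>\sqrt{1-\xi}+\sqrt{\gamma-\xi/2}.$$
*Then $\hat\sigma^2$ can be tuned so that $\sqrt n(\hat\sigma^2-\sigma^2_{\rm or})/\sigma^2\to0$ in probability. In particular, $\sqrt n(\hat\sigma^2/\sigma^2-1)\to N(0,2)$ in distribution.*

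This follows from Theorem 3(i) and (5) with $d$ slightly below $\xi/2$, because $\delta sL=C(sL)^{3/2}/\sqrt n=o(\sqrt n)$.

## 4. Computation

Given $(V,\omega)$ and a table of $\psi$, the estimator needs two square-root lasso fits and a few matrix–vector products. The function $\psi$ does not depend on the data. Averaging over $\zeta$ removes the randomization and preserves all our bounds, by Jensen's inequality.

The pair $(V,\omega)$ is explicit under restricted isometry or when $\Sigma$ is known. Otherwise, (1) involves only the observed design, so one can search for a pair that nearly minimizes $\max_j\omega_j$. Corollary 2 then holds for unknown $\Sigma$, with $\max_j\Omega_{jj}$ in place of $\Omega_{jj}$. We do not claim that this search takes polynomial time.

## 5. Conclusions and Discussion

We have replaced the order $s\log p/n$ by the exact minimax risk and located the signal strength at which that risk collapses.

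The exact constant and the lower bounds concern nearly orthogonal designs. For correlated designs we prove upper bounds, whose signal threshold is optimal over the class but perhaps not for each member. The tuning uses $s$, $K$ and $\delta$, but not $\sigma$. Between its endpoints, $\kappa$ is given by (2) and we have no closed form.

Neither (1) nor Condition 3 of [1] implies the other, since the latter concerns only the true support. For standard Gaussian designs and bounded weights, that condition forces $s=O(\sqrt n)$, while (1) allows $s\log p=o(n)$.

## 6. Regularity Conditions and Proofs

**Condition 1.** *$n\le p$ and $s=p^{\gamma+o(1)}$ for a fixed $\gamma\in(0,1)$.*

**Condition 2.** *The design satisfies (1), with $\|V_j\|=V_j^TU_j=1$, $K$ fixed and $\sqrt{sL/n}\le\delta\to0$. For random designs, this holds with probability tending to one.*

**Condition 3.** *$T\le L$, $T/\log L\to\infty$ and $T\log(1/\delta)/L\to\infty$.*

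Condition 3 is automatic for $T=L$, and for $T=\ell$ when $\gamma<1/2$. It implies, for large $n$,
$$L=e^{o(T)},\qquad\delta L/T\le\sqrt\delta,\qquad\delta^{T/C}\le p^{-C}\ \text{ for each fixed }C.\tag{6}$$

We use two standard facts. If $f$ has coefficients $f_i$ in the orthonormal Hermite basis, then $Pf(x)=\sum_if_ix^i/\sqrt{i!}$. Hence $Pf$ is entire and $|Pf(z)|\le\|f\|_\phi e^{|z|^2/2}$. Also, $\partial^*f(z)=zf(z)-f'(z)$ satisfies $P\partial^*f(x)=xPf(x)$.

For $\rho_1,\rho_2>0$ with $\rho_1^2+\rho_2^2=1$, define
$$(f_1\otimes f_2)(z)=E\,f_1(\rho_1z+\rho_2W)f_2(\rho_2z-\rho_1W).\tag{7}$$
When $z\sim N(x,1)$, the two arguments are independent with laws $N(\rho_ix,1)$. Thus $P(f_1\otimes f_2)(x)=F_1(\rho_1x)F_2(\rho_2x)$. This product preserves $C_0$, and both $\|\cdot\|_\phi$ and $\|\cdot\|_\infty$ are submultiplicative for it.

**Proof of Lemma 1.** Take an admissible $(f,a,t)$ with $a^2/t<\alpha_1$. The defining inequalities are strict. After uniform approximation and renormalization, we may therefore assume that $f\in C_c^\infty$ and that they hold with $(h+2\epsilon,c-2\epsilon,g+2\epsilon)$.

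Let $m$ be the largest even integer not exceeding $T/t$. With independent standard normal $W_i$ and their average $\bar W$, let $f_m$ be the even part of
$$z\mapsto E\prod_{i=1}^mf\big(z/\sqrt m+W_i-\bar W\big).$$
When $z\sim N(x,1)$, the arguments are independent $N(x/\sqrt m,1)$. So
$$B(x):=Pf_m(x)=\tfrac12\{F(x/\sqrt m)^m+F(-x/\sqrt m)^m\}\in[0,1].$$
The arguments have average $z/\sqrt m$, so $f_m$ is supported in $|z|\le C\sqrt m$. Differentiation and Jensen's inequality give, for $i\le3$,
$$\|f_m^{(i)}\|_\phi\le Cm^{i/2}\|f\|_\phi^m,\qquad\|f_m^{(i)}\|_\infty\le Cm^{i/2}\|f\|_\infty^m.\tag{8}$$

The function $F$ is Lipschitz and $|F(x_0)|=1$ for some $x_0\ne0$. Hence $B\ge1/8$ on an interval of length $1/(C\sqrt m)$ around $\sqrt m|x_0|$, and $M:=\int_0^\infty xB(x)\,dx\ge1/C$.

Put $f_H(z)=M^{-1}\int_z^\infty\partial^*f_m$ and $\chi=\partial^*f_H$. Since $\partial^*f_m$ is odd, both functions are supported in $|z|\le C\sqrt m$, and (8) gives (a).

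Next, $P\chi=xH$, where $H(x)=Pf_H(x)=M^{-1}\int_{|x|}^\infty x'B(x')\,dx'$. Because $F$ has Gaussian tails, $|xH'|=x^2B/M\le Cm$. For $|x|\ge a\sqrt m$,
$$x^2H(x)\le C\int_{a\sqrt m}^\infty x'^3B(x')\,dx'\le Cm^2\sup_{|x'|\ge a}|F(x')|^{m-2}.$$
This proves (c).

Finally, let $b_i$ be the Hermite coefficients of $f_m$. They vanish for $i<m$, because $F(0)=0$. We have
$$P\psi(x)=M^{-1}\sum_i\frac{b_ix^{i+3}}{(i+2)\sqrt{i!}}.$$
Thus $\|\psi\|_\phi^2\le\|\psi'\|_\phi^2\le C\sum_ii(i-1)b_i^2=C\|f_m''\|_\phi^2$, and (8) gives (b). $\square$

The next lemma turns approximate solutions of the extremal problem into admissible ones.

**Lemma 2.** *Let $a^2=\alpha T$ with $\alpha>0$. Suppose that, along a sequence $T\to\infty$, there are $f_T\in C_0$ and points $1\le|x_T|\le a$ such that*
$$|F_T(x_T)|\ge e^{-o(T)},\qquad\|f_T\|_\phi\le e^{-hT+o(T)},\qquad\|f_T\|_w\le e^{cT+o(T)},$$
*and $|F_T(x)|\le x^4e^{-gT+o(T)}$ for $|x|\ge a$. Then $A(h',c',g)\le\alpha$ for all $0<h'<h$ and $c'>c$. The same holds with $c=c'=\infty$.*

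**Proof.** The function $k(z)=2\sqrt2ze^{-z^2/2}$ has $Pk(x)=xe^{-x^2/4}$. Let $\tilde f=f_T\otimes k$, with $\rho_2^2=\epsilon$ small and fixed. Then $\tilde F(0)=0$ and $\|\tilde f\|_\phi\le C\|f_T\|_\phi$.

The two arguments $z_1,z_2$ in (7) satisfy $\rho_2z_1=W+\rho_1z_2$. Hence $|k(z_2)|\phi(W)\le Ce^{-\epsilon z_1^2/8}$, and the Cauchy–Schwarz inequality gives $\|\tilde f\|_\infty\le C_\epsilon\|f_T\|_w$.

Evaluation at $x_T/\rho_1$ shows that
$$M:=\|\tilde F\|_\infty\ge\exp\{-\epsilon\alpha T/(4-4\epsilon)-o(T)\}.$$
For $x^2\ge\alpha T(1+\epsilon)/(1-\epsilon)$, it follows that
$$|\tilde F(x)|/M\le\exp\{-gT-\epsilon^2\alpha T/(4-4\epsilon)+o(T)\}.$$
For small $\epsilon$ and large $T$, the function $\tilde f/M$ is therefore admissible for $(h',c',g)$ with $t=T$. This gives $A(h',c',g)\le\alpha(1+\epsilon)/(1-\epsilon)$. Let $\epsilon\to0$. $\square$

**Proof of Proposition 1.** Apply Lemma 2 to $f_0(z-2\sqrt{h_1T})$, where $f_0\in C_c$ is nonnegative and nonzero. Letting $h_1\downarrow h$ gives (4). In particular, $\kappa\le1$. Monotonicity and $\kappa(q)\to\kappa(\infty)$ follow from the definition.

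*Convexity.* Let $(f_i,a_i,t_i)$ be admissible for $(1,q_i,0)$, $i=1,2$. Let $x_i\in(0,a_i)$ be the largest modulus of a point where $|F_i|=1$. After reflection, $|F_i(x_i)|=1$.

Take $\rho_i\propto x_i$ in (7). The transform of the product has modulus one at $(x_1^2+x_2^2)^{1/2}$ and modulus less than one farther from zero. Thus the admissible vectors $(a^2,t,tq)$ are closed under addition. Integer combinations and monotonicity give convexity, and hence continuity.

*The limit at zero.* Let $(f,a,t)$ be admissible for $(1,q,0)$ and let $k>2$. Hölder's inequality gives
$$|F(x)|\le\|f\|_\phi^{2/k}\|f\|_\infty^{1-2/k}e^{x^2/(2k-2)}.$$
Evaluating at a maximizer of $|F|$ yields $\kappa(q)\ge(1-1/k)\{1-(k-2)q/2\}$. Let $q\to0$ and then $k\to\infty$.

*The bound $\kappa(\infty)\ge2/\pi$.* Let $(f,a,t)$ be admissible for $(1,\infty,0)$ and put $\rho^2=8t/\pi$. On the strip $0\le\operatorname{Re}z\le\pi/4$, consider
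$$\Phi(z)=F(\pm\rho\cos z)\exp\{\rho^2(2z-\sin2z)/4\}.$$
On the left edge, $\cos z$ is real and the exponent is imaginary, so $|\Phi|\le1$. At $z=\pi/4+iy$, we have $2|\cos z|^2=\sin2z=\cosh2y$. Hence $|\Phi|\le e^{-t+\pi\rho^2/8}=1$ on the right edge.

Inside the strip, $\log|\Phi|\le Ce^{2|\operatorname{Im}z|}$, which is below the critical growth $e^{4|\operatorname{Im}z|}$. The Phragmén–Lindelöf principle gives $|\Phi|\le1$ throughout. Taking $z$ real shows that $|F(x)|<1$ for $\rho/\sqrt2\le|x|<\rho$. For $|x|\le\rho/\sqrt2$, we have $|F(x)|\le e^{\rho^2/4-t}<1$. Thus $a^2\ge8t/\pi$.

*The bound $\kappa(\infty)\le2/\pi$.* For complex $|\lambda|<1$, the Hermite expansion defines $f_\lambda$ with
$$Pf_\lambda(x)=e^{-\lambda x^2/2},\qquad\|f_\lambda\|_\phi=(1-|\lambda|^2)^{-1/4}.$$
On the half-disc $\operatorname{Re}\lambda>0$, the map $\lambda\mapsto f_\lambda$ is holomorphic for the norm $\|f\|_\phi+\|Pf\|_\infty$. For real $\lambda\in(0,1)$,
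$$f_\lambda(z)=(1-\lambda)^{-1/2}e^{-\lambda z^2/(2-2\lambda)}\in C_0.$$
By the identity theorem, $f_\lambda$ lies in the closure of complex $C_0$ for this norm throughout the half-disc.

Put $\lambda(u)=\epsilon-i(1-\epsilon)\tanh u$, $a^2=T/(1-\epsilon)$ and
$$f_T=e^{\epsilon a^2/2}\int_{\mathbb R}f_{\lambda(u)}\,e^{-iTu/2-u^2}\,du.$$
This function is real and belongs to the same closure. We have $|F_T(x)|\le\sqrt\pi$ for $|x|\ge a$. Moreover,
$$F_T(a)=\int_{\mathbb R} e^{iT(\tanh u-u)/2-u^2}\,du\asymp T^{-1/3}$$
by stationary phase, since the only critical point is $u=0$ and $\tanh u-u\sim-u^3/3$.

For $0\le y<\pi/4$,
$$1-|\tanh(u-iy)|^2=\frac{2\cos2y}{\cosh2u+\cos2y}>0.$$
We may therefore shift the $L^2(\phi)$-valued integral to $\mathbb R-iy$. This gives $\|f_T\|_\phi\le Ce^{-hT}$ with $h=y/2-\epsilon/(2-2\epsilon)$. Approximate $f_T$ by real $C_0$ functions and apply Lemma 2. We obtain $4h\kappa(\infty)\le1/(1-\epsilon)$. Let $\epsilon\to0$ and $y\to\pi/4$. $\square$

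**Proof of Theorem 1.**

*Step 1: the preliminary fits.* Suppose that $\|x\|_1\le\frac83\sqrt s\|x\|$, and let $J$ index the $s$ largest entries of $x$ in absolute value. Then $\|x\|^2\le\|x_J\|^2+\|x_J\|\|x\|_1/\sqrt s$, so $\|x_J\|\ge\|x\|/4$. Splitting $x$ into ordered blocks of size $s$ and using (1) gives
$$K\|Ux\|\ge\|V_J^TUx\|\ge(1/4-4\delta)\|x\|.\tag{9}$$

Thus $\sqrt nU/K$ satisfies the condition SRE$(s,5/3)$ of [18], with a constant bounded away from zero. Under this condition, for Gaussian noise and $sL/n$ small, Corollary 3.2 of [18] gives
$$\|U(\hat\theta-\theta)\|+\|\hat\theta-\theta\|+s^{-1/2}\|\hat\theta-\theta\|_1\le C\sigma\sqrt{sL}\tag{10}$$
with probability at least $1-(s/p)^s-(1+e^2)e^{-n/24}$.

Combine (10) with $\|U^T\boldsymbol\varepsilon\|_\infty\le C\sigma\sqrt L$ and the chi-squared tail bound. Outside an event of probability $Cp^{-10}$,
$$|\hat\sigma_0^2/\sigma^2-1|\le C\big(sL/n+\sqrt{L/n}\big)=o(\delta).$$
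Then $0\le\log(\sigma^2/\tau_0^2)\le3\delta$, which leaves at most four deterministic values of $\tau_0$. By summing second moments, it suffices to treat each of these values as fixed.

We also have $\hat\sigma_0\le3\sigma_{\rm or}$ always. Indeed, compare the objective at $\hat\theta$ and $\theta$. If $\|\hat\theta\|_1\ge\|\theta\|_1$, then $\hat\sigma_0\le\sigma_{\rm or}$. Otherwise (9) applies to $\hat\theta-\theta$, and
$$\hat\sigma_0\le\sigma_{\rm or}+\tfrac12\|U(\hat\theta-\theta)\|/\sqrt n\le\sigma_{\rm or}+\tfrac12(\hat\sigma_0+\sigma_{\rm or}).$$
Since $n\le p$, events of probability $Cp^{-10}$ therefore contribute $o(1)$ to the norm in the theorem.

Off these events, $\sigma_{\rm or}^2\in[0,2\hat\sigma_0^2]$. The final projection then moves the error toward zero, and we may ignore it. With $\boldsymbol\varepsilon''=y''-U\theta$, the unprojected error, multiplied by $n$, is
$$Q-\|\boldsymbol\varepsilon''\|^2+2\tau_0\sqrt\eta\,\zeta^TU(\theta-\hat\theta(y)).$$
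On the event (10), the last term has $L^2$ norm at most $C\sigma^2\sqrt{sL}$.

*Step 2: decomposition.* Rescale so that $\tau=1$; then $\sigma\asymp1$. Condition on $\boldsymbol\varepsilon'=y'-U\theta$. Gaussian conditioning gives $\boldsymbol\varepsilon''=\lambda\boldsymbol\varepsilon'+\boldsymbol\xi$ with $\boldsymbol\xi\sim N(0,vI)$, where
$$\lambda=\frac{\sigma^2-\tau_0^2}{\sigma^2+\tau_0^2/\eta},\qquad v=1+u,\qquad u=(1-\lambda)(\sigma^2-\tau_0^2).$$
Both $\lambda$ and $u$ lie in $[0,C\delta]$.

Put $b=\theta-\tilde\theta$. Truncation to $s$ entries at most doubles the error in (10). Outside an event of probability $Cp^{-10}$ determined by $\boldsymbol\varepsilon'$, we thus have
$$\|b\|\le C\sqrt{sL},\qquad\|U^T\boldsymbol\varepsilon'\|_\infty+\|V^T\boldsymbol\varepsilon'\|_\infty\le C\sqrt L.$$
Define
$$\Delta=(V^TU-I)b+\lambda V^T\boldsymbol\varepsilon',\quad\mu=\theta+\Delta,\quad G=U^T(Ub+\lambda\boldsymbol\varepsilon'),\quad\rho=G-b-\Delta.$$
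Then $Z=\mu+V^T\boldsymbol\xi$. Applying (1) to blocks of size $s$ gives, for $|J|\le3s$,
$$\|\Delta_J\|\le C\delta\sqrt{sL},\qquad\|G_J\|\le C\sqrt{sL},\qquad\|\rho_J\|\le C\delta_0\sqrt{sL}.\tag{11}$$

With $D_j=\psi(Z_j)-\theta_j$, expanding (3) yields
$$Q-\|\boldsymbol\varepsilon''\|^2=b^TU^T\boldsymbol\varepsilon''-\sum_j\{D_jU_j^T\boldsymbol\xi-v\psi'(Z_j)\}-u\sum_j\psi'(Z_j)+\sum_j\{\tilde\theta_j\chi(Z_j)-G_jD_j\}.\tag{12}$$
The term $b^TU^T\boldsymbol\varepsilon''$ has $L^2$ norm at most $C(\delta sL+\sqrt{sL})$.

Let $\mathcal S$ consist of the supports of $\theta$ and $\tilde\theta$, together with the indices of the $s$ largest $|\Delta_j|$. Then $|\mathcal S|\le3s$. On its complement $\mathcal N$, we have $\theta_j=\tilde\theta_j=0$ and $|\mu_j|\le C\delta\sqrt L$.

For a Lipschitz vector field $\Phi$, the second-order Stein formula [15] states that
$$E(\boldsymbol\xi^T\Phi-v\operatorname{div}\Phi)^2=vE\|\Phi\|^2+v^2E\operatorname{tr}\{(\nabla\Phi)^2\}.\tag{13}$$
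Since $V_j^TU_j=1$, it applies to the first sum in (12) over any set $J$, with $\Phi=U_JD_J$ and $\nabla\Phi=\sum_{j\in J}\psi'(Z_j)U_jV_j^T$.

*Step 3: the sums over $\mathcal N$.* We claim that, for $\varphi\in\{\psi,\psi'\}$,
$$\max_{j\in\mathcal N}\sum_{k\in\mathcal N}|E\varphi(Z_j)\varphi(Z_k)|\le e^{-2(h+\epsilon)T+o(T)}.\tag{14}$$
On $|z|\le C_1\sqrt T$, the density of $Z_j$ is at most $e^{o(T)}\phi(z)$, by (6). Outside this range, $\varphi$ equals $z$ or $1$. Taking $C_1$ large gives $E\varphi(Z_j)^2\le e^{-2(h+\epsilon)T+o(T)}$.

The $i$th Hermite coefficient of $x\mapsto\varphi(\mu_j+\sqrt vx)$ is
$$c_{ji}=v^{i/2}(i!)^{-1/2}E(P\varphi)^{(i)}(\mu_j+\sqrt uW).$$
The Hermite coefficients of $\varphi$ are bounded by one and vanish below degree $m$. For $i\le m/2$, it follows that
$$|c_{ji}|\le\sum_{k\ge m/2}v^{i/2}\binom{k+i}i^{1/2}\frac{E|\mu_j+\sqrt uW|^k}{\sqrt{k!}}\le\sum_{k\ge m/2}\Big\{4\sqrt e\Big(\frac{|\mu_j|}{\sqrt k}+\sqrt u\Big)\Big\}^k\le\delta^{T/C}.$$
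By (6), this is smaller than any fixed power of $1/p$.

Now use Mehler's formula, $E\varphi(Z_j)\varphi(Z_k)=\sum_ic_{ji}c_{ki}(V_j^TV_k)^i$. The terms with $i\le m/2$ are negligible. The remaining terms sum to at most $|V_j^TV_k|^{m/2}\max_{l\in\mathcal N}E\varphi(Z_l)^2$ in absolute value.

For fixed $j$, the $s$ largest values of $|V_j^TV_k|$ have squares summing to at most $K^2$. Hence
$$\sum_k|V_j^TV_k|^{m/2}\le K^2+p(K/\sqrt s)^{m/2}\le C.$$
This proves (14).

The entries of $U^TU$ and $V^TU$ are bounded, and (11) gives $\|G\|^2\le CpL$. By (13) and (14), each of the three sums in (12), restricted to $\mathcal N$, has $L^2$ norm at most $\sqrt p\,e^{-(h+\epsilon)T+o(T)}$.

*Step 4: fluctuations over $\mathcal S$.* Write $\Upsilon=\sqrt s\,e^{(c-\epsilon)T+o(T)}$, which absorbs $\sqrt{sL}$ by (6). By (1), (13) and Lemma 1(a), the first sum in (12) over $\mathcal S$ has $L^2$ norm at most $\Upsilon$.

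The Gaussian Poincaré inequality gives, for Lipschitz functions $\varphi_j$,
$$\operatorname{Var}\sum_{\mathcal S}\varphi_j(Z_j)\le vK^2\sum_{\mathcal S}E\varphi_j'(Z_j)^2.\tag{15}$$
Thus $u\sum_{\mathcal S}\psi'(Z_j)$ has standard deviation at most $\Upsilon$. Its mean is $O(\delta sT)$ by Lemma 1(c).

Since $D_j=\Delta_j+V_j^T\boldsymbol\xi-\chi(Z_j)$ and $\tilde\theta+G=\mu+\rho$, the last sum in (12) over $\mathcal S$ equals
$$-\sum_{\mathcal S}G_j(\Delta_j+V_j^T\boldsymbol\xi)+\sum_{\mathcal S}(\mu_j+\rho_j)\chi(Z_j).$$
By (11), the first part has $L^2$ norm at most $C(\delta sL+\sqrt{sL})$. The second has standard deviation at most $\Upsilon$, by (11), (15) and the bound $\mu_j^2\Pr(|Z_j|\le C\sqrt T)\le C'T$.

*Step 5: the bias.* The remaining mean is $\sum_{\mathcal S}(\mu_j+\rho_j)\bar\chi(\mu_j)$, where $\bar\chi(x)=E(P\chi)(x+\sqrt uW)$.

Both $xH(x)$ and $x-xH(x)$ are odd and nonnegative for $x\ge0$. Gaussian convolution preserves these properties, so $\bar\chi(x)$ lies between $0$ and $x$.

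Fix $\alpha_2$ with $\alpha_1<\alpha_2<\alpha/(1+\eta)$. Lemma 1(c), the bound $|P\chi|\le C\sqrt T$ and a Gaussian tail bound with $u\to0$ give
$$|x\bar\chi(x)|\le Ce^{-(g+\epsilon)T}\qquad\text{for }x^2\ge\alpha_2T.$$

Let $\mathcal M=\{j\in\mathcal S:\mu_j^2<\alpha_2T\}$. Recall that $\sigma^2\ge1/(1+\eta)$. If $j\in\mathcal M$ and $\theta_j^2\ge\alpha T\sigma^2$, then $|\Delta_j|\ge\sqrt T/C$, and so $|\mu_j|\le C|\Delta_j|$. Consequently,
$$\|\mu_{\mathcal M}\|\le\sigma\sqrt{\mathcal E}+C\delta\sqrt{sL}.$$
Using $\mathcal E\le CsL$ and (11), we conclude that
$$0\le\sum_{\mathcal S}\mu_j\bar\chi(\mu_j)\le\sigma^2\mathcal E+C\delta sL+Cse^{-(g+\epsilon)T},$$
$$\Big|\sum_{\mathcal S}\rho_j\bar\chi(\mu_j)\Big|\le C\delta_0\sqrt{\mathcal EsL}+C\delta sL+Cs\sqrt L\,e^{-(g+\epsilon)T}.$$
Collecting the bounds and decreasing $\epsilon$ proves the theorem. $\square$

Both lower bounds rest on the next lemma. Put $N(f)^2=\int f^2(p\phi+sw)$.

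**Lemma 3.** *Assume Condition 1 and $sL^2=o(n)$, and let $X$ have independent $N(0,1)$ entries. Let $1\le a^2\le2\log(p/s)$ and fix $\eta\in(0,1)$. Suppose that signed measures $\nu$ on $\{|x|\ge a\}$ satisfy*
$$|\nu|(\mathbb R)\le(1-\eta)s,\qquad\int x^4\,d|\nu|=O(sa^4),\qquad\sup_{f\in C_c}\frac{|\int F\,d\nu|}{N(f)}\to0.$$
*If $\Xi:=\int x^2d\nu\gg\sqrt sa^2$, then $\mathcal R(X,(1-\eta)a)\ge(1/2-o_P(1))\Xi$.*

**Proof.** *Two priors.* We may symmetrize $\nu$. The third assumption says that $\int(\phi*\nu)^2/(p\phi+sw)\to0$. By the Cauchy–Schwarz inequality, $\nu(\mathbb R)=o(\sqrt p)$.

Let $\Lambda$ have density $\frac52w(|x|-a)$ on $|x|\ge a$, and let $\nu_\pm$ be the positive and negative parts of $\nu$. Complete $p^{-1}(\nu_\pm+\eta s\Lambda/2)$ to a probability measure $\Pi_\pm$ by an atom at zero.

We have $p\phi\ge s/\sqrt{2\pi}$ on $[-a,a]$, and $\phi*\Lambda\ge w/C$ outside this interval. Hence $p\,\phi*\Pi_-\ge(p\phi+sw)/C$. Also $p\,\phi*(\Pi_+-\Pi_-)=\phi*\nu-\nu(\mathbb R)\phi$. It follows that
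$$p\,\chi^2(\phi*\Pi_+\,\|\,\phi*\Pi_-)\to0.$$
The mixtures of $N(\vartheta,I_p)$ over $\vartheta\sim\Pi_\pm^{\otimes p}$ are therefore at total variation distance $o(1)$.

By Chebyshev's inequality, $\|\vartheta\|^2=M_\pm+O_P(\sqrt sa^2)$, where $M_+-M_-=\Xi$ and $M_\pm=O(sa^2)$. Condition both priors on $\|\vartheta\|_0\le s$ and $\sum_j\vartheta_j^4\le\epsilon_nn$, where $\epsilon_n\to0$ slowly. This event has probability tending to one, and it implies $\|\vartheta\|^2\le\epsilon_nn$. The signs remain independent and uniform given the magnitudes.

*Transfer to regression.* Put $n_1=n+n^{2/3}$ and $b=\vartheta/\sqrt{n_1}$. Draw $y\sim N(0,I_n)$ and set $X=yb^T+X_0$, where $X_0$ is standard Gaussian and $\vartheta,y,X_0$ are independent. Given $(X,\vartheta)$, the vector $y$ follows our regression model with
$$\beta=b/(1+\|b\|^2),\qquad\sigma^2=1/(1+\|b\|^2).$$
Since $\min_j\|X_j\|^2\ge n(1-o_P(1))$, this parameter belongs to the class defining $\mathcal R(X,(1-\eta)a)$ with probability tending to one.

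Given $y$, the statistic $X^Ty/\|y\|\sim N(\|y\|\vartheta/\sqrt{n_1},I)$ is sufficient. When $\|y\|^2\le n_1$, it can be simulated from $N(\vartheta,I)$. So the two laws of $(X,y)$ are at distance $o(1)$.

Each marginal law of $X$ is also close to the standard Gaussian law. Indeed, with an independent copy $\vartheta'$, one plus the chi-squared divergence equals
$$E\{1-(b^Tb')^2\}^{-n/2}\le E\exp\{(\vartheta^T\vartheta')^2/n\}\le(1-2\epsilon_n)^{-1/2}.$$
The last step uses the random signs, which make $\vartheta^T\vartheta'$ sub-Gaussian with variance proxy $\sum_j\vartheta_j^2\vartheta_j'^2\le\epsilon_nn$.

*Separation.* Under the two laws,
$$\|y\|^2-n\sigma^2_{\rm or}=\|X\beta\|^2+2\boldsymbol\varepsilon^TX\beta=M_\pm'+O_P(\sqrt sa^2),\qquad M_\pm'=\frac{nM_\pm}{n_1+M_\pm}.$$
Here $M_+'-M_-'\sim\Xi$, and the error term is $o_P(\Xi)$.

By Markov's inequality, the closeness of the laws of $y$, membership in the class and this concentration all hold conditionally on $X$, for a set of designs of Gaussian probability $1-o(1)$.

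Fix such a design and any estimator, and put $Y=\|y\|^2-n\tilde\sigma^2$. Pointwise,
$$\sum_\pm\min(|Y-M_\pm'|,\Xi)\ge(1-o(1))\Xi.$$
Integrating shows that the two Bayes risks for the loss $n|\tilde\sigma^2-\sigma^2_{\rm or}|$, restricted to the class, sum to at least $(1-o(1))\Xi$. Since $\sigma\le1$, the lemma follows. $\square$

**Proof of Theorem 2.** Put $q=\gamma/(1-2\gamma)$. Given $\alpha>2\kappa$, apply Theorem 1 with $T=\ell$ and $(h,c,g)=(1/2,q/2,0)$. If $q=\infty$, take a large finite $c$ instead. In both cases $A(h,c,g)<\alpha$. The last term in Theorem 1 is then at most $se^{-\epsilon\ell}$, after decreasing $\epsilon$. Also $\delta sL=o(s\ell)$, by (6).

(i) Take $\alpha\in(2\kappa,\alpha_0)$. Then $\mathcal E=0$ for large $n$.

(ii) Here $\delta_0=\delta$. The normalized error is thus within $o(s\ell)$ of $[0,\alpha s\ell]$ in $L^2$, and $\hat\sigma^2/\sigma^2\to1$ in $L^2$. Hence $\{1-\alpha s\ell/(2n)\}\hat\sigma^2$ has normalized risk at most $(\alpha/2+o(1))s\ell$. Let $\alpha\downarrow2\kappa$.

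(iii) By (ii), only the lower bound remains. Fix $\alpha\in(\alpha_0,2\kappa)$ and put $a_1^2=\alpha\ell$, which is at most $2\log(p/s)$. We claim that, uniformly over $f\in C_c$,
$$|F(a_1)|\le o(1)\Big\{\frac{N(f)}s+\sup_{|x|\ge a_1}\frac{|F(x)|}{x^4}\Big\}.\tag{16}$$
Otherwise, along a subsequence, there are functions with $F(a_1)=1$ for which the expression in braces is bounded. They satisfy $\|f\|_\phi\le Ce^{-\ell/2}$ and $\|f\|_w\le C\sqrt s$.

Lemma 2 then gives $4h'\kappa(c'/h')\le\alpha$ for all $h'<1/2$ and $c'>q/2$, with $c'=\infty$ if $q=\infty$. By continuity, $2\kappa\le\alpha$, a contradiction.

By (16) and the Hahn–Banach and Riesz theorems, there is a signed measure $\nu'$ on $\{|x|\ge a_1\}$ such that
$$\int x^4d|\nu'|=o(1),\qquad\Big|F(a_1)-\int F\,d\nu'\Big|\le o(1)N(f)/s.$$
Let $\nu$ be $(1-2\eta)s$ times the difference between the unit mass at $a_1$ and $\nu'$. Then $\Xi\sim(1-2\eta)\alpha s\ell$. For small $\eta$ and large $n$, we have $(1-\eta)a_1\ge a$. Apply Lemma 3, and then let $\eta\to0$ and $\alpha\uparrow2\kappa$. $\square$

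**Proof of Theorem 3.** (i) Apply Theorem 1 with $T=L$, the exponents in (5) and $\alpha=2r$. Then $\mathcal E=0$, and each term in the final parentheses is $p^{d+o(1)}$.

(ii) Fix $d_0\in(\gamma/2,d)$ and $r<r_1<\min\{r(\gamma,d),1-\gamma\}$. Put $a_1^2=2r_1L$. We claim that
$$p^{-d_0}\inf_{f\in C_c}\Big\{N(f)+s\sup_{|x|\ge a_1}\frac{|F(x)-x^2|}{x^4}\Big\}\to\infty.\tag{17}$$
Suppose not. Along a subsequence, there are then functions with $\|f\|_\phi\le Cp^{d_0-1/2}$ and $\|f\|_w\le p^{d_0-\gamma/2+o(1)}$, such that
$$|F(x)-x^2|\le x^4p^{d_0-\gamma+o(1)}\qquad\text{for }|x|\ge a_1.$$

Fix $\rho\in(0,1)$ and set $f_1(z)=Ef(\rho z+\sqrt{1-\rho^2}W)-\rho^2f(z)$. By Jensen's inequality and the polynomial decay of $w$, both norms of $f_1$ are at most $C_\rho$ times those of $f$.

Its transform is $F_1(x)=F(\rho x)-\rho^2F(x)$, in which the quadratic part cancels. Thus $|F_1(x)|\le x^4p^{d_0-\gamma+o(1)}$ for $|x|\ge a_1/\rho$.

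The ratio $R(x)=F(x)/x^2$ is $1+o(1)$ at $a_1$ and $o(1)$ on $[1,1/\rho]$. Moreover, $R(\rho x)-R(x)=F_1(x)/(\rho x)^2$. Telescoping along the points $a_1\rho^k$ yields a point in $[1,a_1]$ where $|F_1|\ge1/(C\log a_1)$.

Lemma 2 and monotonicity of $A$ in $g$ now give $2r(\gamma,d)\le2r_1/\rho^2$. This is false for $\rho$ near one, which proves (17).

Consider the space $L^2(p\phi+sw)\oplus C_0(\{|x|\ge a_1\})$ with norm $N(\cdot)+s\|\cdot\|_\infty$. By (17), the point $(0,x^{-2})$ is at distance much larger than $p^{d_0}$ from the subspace $\{(f,F/x^4):f\in C_c\}$. There is therefore a functional of norm $o(1)$ that vanishes on this subspace and equals $p^{d_0}$ at that point.

Its second component is a measure, which we write as $x^4\nu(dx)$. Then
$$\int x^4d|\nu|=o(s),\qquad\Big|\int F\,d\nu\Big|\le o(1)N(f),\qquad\int x^2d\nu=p^{d_0}.$$
Lemma 3, with $\eta$ small, gives $\mathcal R(X,a)\ge(1/2-o_P(1))p^{d_0}$. Let $d_0\uparrow d$. $\square$
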